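Claude

*Autonomous unpublished manuscript*

EXACT WORST-CASE REGRET OF DIFFUSION BASED DISTRIBUTED ESTIMATION

ABSTRACT

We determine the worst-case global regret of the constant step size diffusion least mean square (LMS) algorithm exactly, in every dimension $p\ge2$. We assume no statistical model, strong convexity or gradient bound. For symmetric combination matrices the answer has a closed form, in which the topology enters only through the second largest eigenvalue modulus $\beta$. There is a sharp threshold below which the network loses nothing against a fusion center. For example, at unit normalized step size, the limiting worst-case ratio of the cost to the hindsight cost equals its centralized value if and only if $\beta\le(\sqrt5-1)/2$. We also show that no causal choice of learning rates gives logarithmic regret when $p\ge2$. The optimal regret is of order $\sqrt T$, and a constant step size attains its leading coefficient.

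Index Terms— Regret, diffusion, LMS, distributed estimation, worst-case analysis

I. INTRODUCTION

In diffusion LMS, every node takes an LMS step on its own data and then averages its estimate with those of its neighbors [1]. Under statistical assumptions, such networks can match centralized performance to first order in the step size [2]. Sayin, Vanli and Kozat [3] study arbitrary data instead. They use a cost from [4] that evaluates every estimate on the data of every node, and they bound the regret logarithmically for strongly convex losses with bounded gradients. The Hessian of a squared error has rank at most one, so this hypothesis restricts their bound to scalar parameters.

Later work gives order bounds on the regret of individual nodes. For regression on an unbounded domain, gradient steps with averaging achieve $O(T^{3/4})$ [5]. Accelerated gossip is nearly optimal for Lipschitz losses on bounded domains [6]. Nodes that exchange covariance matrices achieve $O(\log^2T)$ [7]. For a single LMS filter, sharp constants are known: it is $H^\infty$ optimal [8] and, when tuned, has exactly the minimax cumulative loss [9]. To our knowledge, no exact result of this kind is known for the global cost of a network.

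In this work, we ask how large the regret of [3] can be, and when the network contributes to it at all. We find its exact worst-case value and the exact condition under which diffusion LMS remains minimax optimal. We then show that adaptive learning rates cannot improve the leading term.

Our upper bound starts from the energy argument of [8], [9]. The matching data use regressors nearly orthogonal to the estimation error, an idea related to LMS parameter drift [10] and to the adversary of [11]. Convex sets of time-averaged quadratic forms are standard in robust control [12], where raising the dimension can make a sufficient test exact [13]. Here two dimensions suffice for every network.

II. DIFFUSION IMPLEMENTATION

At time $t$, node $i$ of a network with $N\ge2$ nodes receives $d_{i,t}\in\mathbb R$ and $\mathbf u_{i,t}\in\mathbb R^p$, where $\|\mathbf u_{i,t}\|\le A$. Starting from zero, the adapt-then-combine (ATC) strategy computes

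$$\begin{aligned} e_{i,t}&=d_{i,t}-\mathbf u_{i,t}^T\mathbf w_{i,t},\\ \boldsymbol\phi_{i,t+1}&=\mathbf w_{i,t}+\mu\, e_{i,t}\mathbf u_{i,t},\\ \mathbf w_{i,t+1}&=\textstyle\sum_j\gamma_{i,j}\boldsymbol\phi_{j,t+1}.\end{aligned}\tag{1}$$

The combine-then-adapt (CTA) strategy runs the same recursion but reports $\boldsymbol\phi_{i,t}$ in place of $\mathbf w_{i,t}$.

Let $\boldsymbol\Gamma=[\gamma_{i,j}]$, $\mathbf J=\mathbf 1\mathbf 1^T/N$ and $\boldsymbol\Gamma_0=\boldsymbol\Gamma-\mathbf J$. Norms are Euclidean or Frobenius, except for the spectral norm $\|\cdot\|_2$. We assume the averaging conditions of [14]: $\boldsymbol\Gamma\mathbf 1=\mathbf 1$, $\mathbf 1^T\boldsymbol\Gamma=\mathbf 1^T$, and $\boldsymbol\Gamma_0$ has spectral radius below one. We also assume $\|\boldsymbol\Gamma\|_2\le1$. Every irreducible, aperiodic, doubly stochastic matrix qualifies. We write

$$m=\mu A^2,\qquad \nu_0=1-\frac m2,\qquad\beta=\|\boldsymbol\Gamma_0\|_2 .$$

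If $\boldsymbol\Gamma$ is normal, for example symmetric, then $\beta$ is its second largest eigenvalue modulus and $\beta<1$. We take $0<m<2$, since for $m\ge2$ the error need not decay even on constant noiseless data.

III. EXACT WORST-CASE REGRET

The cost of node $j$, the global cost of [3], and the loss of a fixed vector are

$$\mathrm{Cost}^{(j)}_T=\sum_{t=1}^T\sum_{i=1}^N(d_{i,t}-\mathbf u_{i,t}^T\mathbf w_{j,t})^2,\qquad \mathrm{Cost}_T=\frac1N\sum_{j=1}^N\mathrm{Cost}_T^{(j)},$$

$$L_T(\mathbf w)=\sum_{t=1}^T\sum_{i=1}^N(d_{i,t}-\mathbf u_{i,t}^T\mathbf w)^2 .$$

For $W>0$, we define

$$\mathrm{Regret}_T=\mathrm{Cost}_T-\min_{\|\mathbf w\|\le W}L_T(\mathbf w).$$

Call the data *admissible* if this minimum is at most $L$. Let $\mathcal C(W,L)$ be the supremum of $\mathrm{Cost}_T$ over all horizons and all admissible data. An extra round with zero regressors adds the same arbitrary amount to the cost and to the loss. Hence the worst-case regret over admissible data is exactly $\mathcal C(W,L)-L$.

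Put $\Omega=NW^2/(2\mu)$. For $\nu>0$, let

$$R(\nu)=\frac{\sqrt L+\sqrt{L+4\nu\Omega}}{2\nu},\quad\text{the positive root of}\quad\nu R^2=\Omega+R\sqrt L.\tag{2}$$

The network enters through $\mathbf F(\omega)=\sum_{k\ge1}\boldsymbol\Gamma_0^ke^{-\mathrm ik\omega}$. For a unit vector $\mathbf f\in\mathbb C^N$ and $\mathbf g=\mathbf F(\omega)\mathbf f$, define

$$\begin{aligned}\nu(\omega,\mathbf f)&=1-\tfrac m2\|\mathbf J\mathbf f\|^2+m\,\mathrm{Re}\,\mathbf f^*\mathbf g,\\ c_j(\omega,\mathbf f)&=\|\mathbf f+m(\mathbf g-g_j\mathbf 1)\|^2,\\ c(\omega,\mathbf f)&=\tfrac1N\textstyle\sum_jc_j=\|\mathbf f+m\mathbf g\|^2+m^2\|\mathbf g\|^2 .\end{aligned}\tag{3}$$

The last equality uses $\mathbf 1^T\mathbf g=0$. Let $\mathcal S\subset\mathbb R^2$ be the convex hull of all the pairs $(\nu,c)$. This set is compact, and we show below that $\nu\ge\nu_0$ on it. When $\beta<1$, we also set

$$\tau=\frac\beta{1-\beta},\qquad\nu_1=1+m\tau,\qquad\sigma=\frac{4\tau(1+m\tau)}{1+2\tau}.$$

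**Theorem 1.** *Let $p\ge2$, $W>0$ and $L\ge0$.*

*(a) The worst-case cost of ATC is*

$$\mathcal C(W,L)=\max_{(\nu,c)\in\mathcal S}c\,R(\nu)^2.\tag{4}$$

*(b) If $\boldsymbol\Gamma$ is normal, then*

$$\mathcal C(W,L)=\max_{R(\nu_1)\le R\le R(\nu_0)}\left[\sigma\Omega+\sigma\sqrt L\,R-(\sigma\nu_0-1)R^2\right].\tag{5}$$

*For every other $\boldsymbol\Gamma$ with $\beta<1$, the right hand side is an upper bound.*

*(c) Part (a) holds for the cost of node $j$, with $c_j$ in place of $c$. Parts (a) and (b) hold for CTA, with $c+2m(\nu-\nu_0)$ in place of $c$ and $\sigma+2m$ in place of $\sigma$.*

If $\sigma\nu_0\le1$, the maximizer in (5) is $R(\nu_0)$. Otherwise it is the point of the interval nearest to $\sigma\sqrt L/(2\sigma\nu_0-2)$. A fusion center corresponds to $\boldsymbol\Gamma=\mathbf J$ and has worst-case cost $R(\nu_0)^2$.

**Corollary 1.** *Let $p\ge2$ and let $\boldsymbol\Gamma$ be normal.*

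*(a) The worst-case ratio $\rho=\lim_{L\to\infty}\mathcal C(W,L)/L$ is*

$$\rho=\begin{cases}\dfrac4{(2-m)^2},&\sigma(2-m)\le4,\\[2mm]\dfrac{\sigma^2}{2\sigma(2-m)-4},&\sigma(2-m)>4.\end{cases}\tag{6}$$

*The same formula holds for CTA with $\sigma+2m$ in place of $\sigma$.*

*(b) Every causal algorithm, centralized or not, has worst-case cost at least $(\sqrt L+AW\sqrt N)^2$. ATC attains this value with some constant step size if and only if*

$$\frac{2\beta^2}{(1-\beta)^2}\le1+\frac{\sqrt{L/N}}{AW}.\tag{7}$$

The first line of (6) is the centralized ratio, and the second is strictly larger. At $m=1$, the first line applies exactly when $\beta\le(\sqrt5-1)/2$ for ATC, and exactly when $\beta\le\sqrt2-1$ for CTA. For fixed $m$ and $\beta\to1$, we have $\rho\sim m/((2-m)(1-\beta))$.

For any fixed $\beta<1$, all sufficiently small step sizes give the centralized ratio. This property comes from the average over nodes in the cost of [3], and it fails for individual nodes.

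**Corollary 2.** *Let $p\ge2$. Let $k_j$ be $\sqrt N$ times the maximum over $\omega$ of the norm of row $j$ of $\mathbf F(\omega)$. As $m\to0$, the worst-case ratio of node $j$ is*

$$\rho_j=1+\frac{1+\sqrt{1+4k_j^2}}2\,m+O(m^2).$$

The centralized ratio is $1+m+O(m^2)$, and $k_j=0$ only if row $j$ of $\boldsymbol\Gamma$ is uniform.

Finally, we fix the horizon and allow arbitrary learning rates. A *rule* replaces $\mu$ in (1) by real numbers $\mu_{i,t}$. These may depend on $T$ and on the data of all nodes up to time $t$.

**Theorem 2.** *Let $p\ge2$, and consider data with $\|\mathbf u_{i,t}\|\le A$ and $|d_{i,t}|\le D$. For every rule, there are such data with*

$$\mathrm{Regret}_T\ge N\left[2AWD(\sqrt{T+1}-1)-\tfrac14A^2W^2(1+\log T)\right].\tag{8}$$

*Conversely, if $\beta<1$ and $2\tau^2\le1+D\sqrt T/(AW)$, then the constant step size with $m=AW/(AW+D\sqrt T)$ guarantees*

$$\mathrm{Regret}_T\le N\left[2AWD\sqrt T+A^2W^2\right].\tag{9}$$

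The next section proves these statements.

IV. PROOFS OF THE THEOREMS

*A. The upper bound in Theorem 1(a)*

Fix $\mathbf w$ with $\|\mathbf w\|\le W$ and $L_T(\mathbf w)\le L$. Let $\bar{\mathbf w}_t$ be the average of the estimates, and put

$$v_{i,t}=d_{i,t}-\mathbf u_{i,t}^T\mathbf w,\qquad\mathbf z_t=\bar{\mathbf w}_t-\mathbf w,\qquad\mathbf y_{i,t}=\frac Am(\mathbf w_{i,t}-\bar{\mathbf w}_t).$$

Let $\mathbf Y_t$ and $\mathbf E_t$ be the $N\times p$ matrices with rows $\mathbf y_{i,t}^T$ and $e_{i,t}\mathbf u_{i,t}^T/A$. Set $s_t=\sum_ie_{i,t}^2-\|\mathbf E_t\|^2\ge0$. Then (1) becomes

$$\mathbf z_{t+1}=\mathbf z_t+\frac m{AN}\mathbf E_t^T\mathbf 1,\qquad\mathbf Y_{t+1}=\boldsymbol\Gamma_0(\mathbf Y_t+\mathbf E_t),\qquad\mathbf Y_1=\mathbf 0.\tag{10}$$

The energy $V_t=N\|\mathbf z_t\|^2/(2\mu)$ satisfies $V_1\le\Omega$ and

$$V_{t+1}-V_t=\sum_ie_{i,t}\mathbf u_{i,t}^T\mathbf z_t+\frac m2\|\mathbf J\mathbf E_t\|^2 .$$

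Substituting $\mathbf u_{i,t}^T\mathbf z_t=v_{i,t}-e_{i,t}-\frac mA\mathbf u_{i,t}^T\mathbf y_{i,t}$ gives

$$V_{t+1}-V_t=\sum_ie_{i,t}v_{i,t}-s_t-P_t,\tag{11}$$

where $P_t=\|\mathbf E_t\|^2-\frac m2\|\mathbf J\mathbf E_t\|^2+m\langle\mathbf E_t,\mathbf Y_t\rangle$. The cost of node $j$ at time $t$ is

$$\sum_i\Big(e_{i,t}+\frac mA\mathbf u_{i,t}^T(\mathbf y_{i,t}-\mathbf y_{j,t})\Big)^2\le s_t+\big\|\mathbf E_t+m(\mathbf Y_t-\mathbf 1\mathbf y_{j,t}^T)\big\|^2.\tag{12}$$

The inequality follows by expanding the squares and using $\|\mathbf u_{i,t}\|\le A$. Let $C_t$ be the average over $j$ of the last term in (12).

Set $\mathbf E_t=\mathbf 0$ for $t>T$ and continue (10). The Fourier transform of $\mathbf Y$ is $\mathbf F(\omega)$ times that of $\mathbf E$. By Parseval's identity, applied to each column,

$$\sum_{t\ge1}(P_t,C_t)=(\nu',c')\sum_{t\ge1}\|\mathbf E_t\|^2\quad\text{for some }(\nu',c')\in\mathcal S .$$

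Let $R^2=\sum_{t\le T}\sum_ie_{i,t}^2$. If $R=0$ the cost vanishes, so assume $R>0$. The choice $\mathbf f=\mathbf 1/\sqrt N$ shows that $(\nu_0,1)\in\mathcal S$. Let $(\nu,c)\in\mathcal S$ be the mixture that gives weight $\sum_{t\le T}s_t/R^2$ to $(\nu_0,1)$ and the remaining weight to $(\nu',c')$.

By (12), $\mathrm{Cost}_T\le cR^2$. By $\nu_0\le1$, (11), $V_{T+1}\ge0$ and the Cauchy–Schwarz inequality,

$$\nu R^2\le\sum_{t\le T}(P_t+s_t)\le\Omega+R\sqrt L .$$

It remains to check that $\nu>0$. In (3), put $\mathbf f_\perp=\mathbf f-\mathbf J\mathbf f$. Then $\mathbf g=e^{-\mathrm i\omega}\boldsymbol\Gamma_0(\mathbf g+\mathbf f_\perp)$, so

$$\|\mathbf g\|\le\beta\|\mathbf g+\mathbf f_\perp\|,\qquad\nu(\omega,\mathbf f)=\nu_0+mh,\qquad h=\tfrac12\left(\|\mathbf g+\mathbf f_\perp\|^2-\|\mathbf g\|^2\right).\tag{13}$$

Since $\beta\le1$, we have $h\ge0$, and so $\nu\ge\nu_0$ on $\mathcal S$. Hence $R\le R(\nu)$ and $\mathrm{Cost}_T\le cR(\nu)^2$.

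*B. The lower bound in Theorem 1(a)*

The pairs in (3) are continuous in $\omega$ and invariant under $(\omega,\mathbf f)\mapsto(-\omega,\bar{\mathbf f})$. Therefore the finite convex combinations

$$(\nu,c)=\sum_k\lambda_k\big(\nu(\omega_k,\mathbf f_k),c(\omega_k,\mathbf f_k)\big),\qquad\omega_k\in(0,\pi)\text{ distinct},\tag{14}$$

are dense in $\mathcal S$. The following lemma thus completes the proof of (4).

**Lemma.** *Let $(\nu,c)$ be as in (14), and let $0<R<R(\nu)$. There are admissible data in $\mathbb R^2$ whose cost is arbitrarily close to $cR^2$.*

*Proof.* We prescribe small local errors and then choose regressors that produce them. Define

$$\mathbf b_t=\sum_k\sqrt{2\lambda_k}\,\mathrm{Re}(\mathbf f_ke^{\mathrm i\omega_kt}),\qquad\mathbf r_t=\sum_{l=1}^{t-1}\boldsymbol\Gamma_0^l\mathbf b_{t-l}.$$

Let $\hat P_t$ and $\hat C_t$ be the values of $P_t$ and $C_t$ when $(\mathbf E_t,\mathbf Y_t)$ is replaced by $(\mathbf b_t,\mathbf r_t)$. Up to an exponentially small transient, $\mathbf r_t$ is the same sum of sinusoids as $\mathbf b_t$, with $\mathbf F(\omega_k)\mathbf f_k$ in place of $\mathbf f_k$. In any quadratic form in these signals, the oscillating terms have bounded partial sums. Hence

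$$\sum_{l\le t}\big(\|\mathbf b_l\|^2,\hat P_l,\hat C_l\big)=t\,(1,\nu,c)+O(1).\tag{15}$$

Fix $\mathbf w\in\mathbb R^2$ of norm $W$, so that $V_1=\Omega$, and put $\kappa=\sqrt L/R$. For small $\delta>0$, let $T$ be the largest integer with $\delta^2\sum_{t\le T}\|\mathbf b_t\|^2\le R^2$. Then $T\delta^2=R^2+O(\delta^2)$. We construct data such that

$$\|\mathbf u_{i,t}\|=A,\qquad e_{i,t}=\delta b_{i,t},\qquad v_{i,t}=\kappa\delta b_{i,t}.\tag{16}$$

These data are admissible, because $L_T(\mathbf w)\le\kappa^2R^2=L$.

Since $R<R(\nu)$, the number

$$V_*=\tfrac12\min\{\Omega,\ \Omega+(\kappa-\nu)R^2\}$$

is positive. Assume inductively, for some $t\le T$, that the data before time $t$ have been built by the step below and that $V_l\ge V_*$ for all $l\le t$. All implied constants below are independent of $t$ and $\delta$.

By (10) and (16), $\mathbf Y_l=O(\delta)$ for $l\le t$, and $\mathbf z_{l+1}-\mathbf z_l=O(\delta)$ for $l<t$. Thus $\mathbf x=\mathbf w_{i,t}-\mathbf w=\mathbf z_t+O(\delta)$ is bounded away from zero. Let $\mathbf x^\perp$ be its rotation by $90^\circ$, and choose

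$$\mathbf u_{i,t}=A\,\frac{\alpha\mathbf x+\sqrt{1-\alpha^2}\,\mathbf x^\perp}{\|\mathbf x\|},\qquad\alpha=\frac{(\kappa-1)\delta b_{i,t}}{A\|\mathbf x\|},\qquad d_{i,t}=\mathbf u_{i,t}^T\mathbf w+\kappa\delta b_{i,t}.$$

This is well defined because $\alpha=O(\delta)$. It gives $e_{i,t}=v_{i,t}-\mathbf u_{i,t}^T\mathbf x=\delta b_{i,t}$, so (16) holds at time $t$.

Let $\mathbf n_l=\mathbf z_l^\perp/\|\mathbf z_l\|$. For $l\le t$, we have $\mathbf u_{i,l}/A=\mathbf n_l+O(\delta)$ and $\mathbf n_l-\mathbf n_t=O((t-l)\delta)$. Consequently,

$$\mathbf E_l=\delta\,\mathbf b_l\mathbf n_t^T+O\big((1+t-l)\delta^2\big),\qquad\mathbf Y_t=\delta\,\mathbf r_t\mathbf n_t^T+O(\delta^2).$$

The second estimate uses $\sum_k(1+k)\|\boldsymbol\Gamma_0^k\|_2<\infty$. It follows that $P_t=\delta^2\hat P_t+O(\delta^3)$. From the left hand side of (12), the global cost at time $t$ is $\delta^2\hat C_t+O(\delta^3)$.

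Since $s_l=0$ and $t=O(\delta^{-2})$, equations (11) and (15) give

$$V_{t+1}=\Omega+(\kappa-\nu)t\delta^2+O(\delta)\ge2V_*-O(\delta).$$

For small $\delta$ this is at least $V_*$, which closes the induction. Summing the costs and using (15), we get $\mathrm{Cost}_T=cR^2+O(\delta)$. □

*C. Theorem 1(b) and (c)*

Use the notation of (13) and let $\xi=\mathrm{Re}\,\mathbf f^*\mathbf g$, so that $h=\xi+\|\mathbf f_\perp\|^2/2$. The inequality in (13) implies

$$\|\mathbf g\|^2\le\frac{2\beta^2h}{1-\beta^2}=\frac{2\tau^2h}{1+2\tau},\qquad\|\mathbf g\|\le\tau\|\mathbf f_\perp\|.$$

The second bound gives $\xi\le\tau\|\mathbf f_\perp\|^2=2\tau(h-\xi)$. Hence $\xi\le2\tau h/(1+2\tau)$ and $h\le\tau+1/2$. Since $c=1+2m\xi+2m^2\|\mathbf g\|^2$, every point of $\mathcal S$ satisfies

$$\nu_0\le\nu\le\nu_1,\qquad c\le1+\sigma(\nu-\nu_0).\tag{17}$$

If $\boldsymbol\Gamma$ is normal, take a unit eigenvector $\mathbf f\perp\mathbf 1$ whose eigenvalue $\lambda$ has modulus $\beta$. Choose $\omega$ so that $e^{-\mathrm i\omega}\lambda=\beta$. Then $\mathbf g=\tau\mathbf f$, which gives

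$$\nu=\nu_1,\qquad c=1+2m\tau(1+m\tau)=1+\sigma(\nu_1-\nu_0).$$

Since $\mathcal S$ also contains $(\nu_0,1)$, it contains the whole upper edge of the region (17). By (2), the quantity $(1+\sigma(\nu-\nu_0))R(\nu)^2$ equals the bracket in (5) at $R=R(\nu)$. As $R(\nu)$ is continuous and decreasing, (b) follows from (4).

For node $j$, omit the average over $j$ in Sections IV-A and IV-B. For CTA, replace $\mathbf y_{j,t}$ in (12) by $\frac Am(\boldsymbol\phi_{j,t}-\bar{\mathbf w}_t)$. This is row $j$ of $\mathbf Y_{t-1}+(\mathbf I-\mathbf J)\mathbf E_{t-1}$, which is again a filtered version of $\mathbf E$ with exponentially decaying impulse response. Both arguments therefore apply, with $c$ replaced by

$$\|\mathbf f+m\mathbf g\|^2+m^2\|\mathbf g+\mathbf f_\perp\|^2=c+2m^2h=c+2m(\nu-\nu_0).$$

This adds $2m$ to the slope in (17), and Theorem 1 is proved.

*D. The corollaries*

By (5), $\rho$ is the maximum of $\sigma r-(\sigma\nu_0-1)r^2$ over $1/\nu_1\le r\le1/\nu_0$. If $\sigma\nu_0\le2$, the derivative is nonnegative at both $0$ and $1/\nu_0$, so the maximum is $\nu_0^{-2}$.

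Otherwise the vertex $r_*$ satisfies $1/r_*=2\nu_0-2/\sigma>\nu_0$. The slope is at most $2(\nu_1+m)$ for both ATC and CTA, so

$$\frac1{r_*}\le2-m-\frac1{\nu_1+m}\le\nu_1 .$$

The vertex thus lies in the interval, and its value is the second line of (6).

For Corollary 1(b), put $M=\sqrt L+AW\sqrt N$. We use a one-round example as in [9]. Give every node $\mathbf u=(A,0,\dots,0)^T$ and $d=\pm M/\sqrt N$, with the sign opposite to that of the average prediction. These data are admissible and cost at least $M^2$.

For ATC, we have $\mathcal C\ge R(\nu_0)^2$ and

$$\nu_0M^2-M\sqrt L-\Omega=-\frac{(mM-AW\sqrt N)^2}{2m}.$$

So $R(\nu_0)\ge M$, with equality exactly when $m=AW\sqrt N/M$. At this step size, $\sqrt L=(1-m)M$. The bracket in (5) then has value $M^2$ and derivative $(2-\sigma)M$ at the right endpoint $R=M$. Its derivative is affine in $R$ and nonnegative at $R=0$. Hence the maximum equals $M^2$ if and only if $\sigma\le2$. This is equivalent to $2m\tau^2\le1$, which is (7).

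For Corollary 2, Theorem 1(c) gives $\rho_j=\max c_j/\nu^2$ over the corresponding convex hull. Uniformly on this hull, $c_j/\nu^2=c_j-2(\nu-1)+O(m^2)$. The main term is affine, so it suffices to maximize it over the generating points, where

$$c_j-2(\nu-1)=1+m\left[\|\mathbf J\mathbf f\|^2-2\,\mathrm{Re}(g_j\,\mathbf f^*\mathbf 1)\right]+O(m^2).$$

Let $a=\|\mathbf J\mathbf f\|$ and $b=\|\mathbf f_\perp\|$. Since $\mathbf F(\omega)\mathbf 1=\mathbf 0$, the largest value of the bracket for given $a,b$ is $a^2+2k_jab$. Its maximum over $a^2+b^2=1$ is $(1+\sqrt{1+4k_j^2})/2$.

*E. Theorem 2*

The comparator $\mathbf 0$ shows that the data are admissible with $L=NTD^2$. The sufficiency argument for (7) uses only the upper bound in Theorem 1(b), so it applies whenever $\beta<1$. The regret is therefore at most $M^2-L$, which is (9).

For (8), we work in two coordinates and write $\bar{\mathbf w}_t=(a_t,b_t)^T$. Define

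$$\eta_t=\frac1{2\sqrt{T-t+1}},\qquad\theta_t=\sqrt{1-\eta_t^2},\qquad S_t=\sum_{l=t+1}^T\eta_l .$$

Give every node $d_t=D$ and $\mathbf u_t=A(\pm\theta_t,\eta_t)^T$, with the sign opposite to that of $a_t$. Then

$$\mathbf u_t^T\bar{\mathbf w}_t=A(\eta_tb_t-\theta_t|a_t|).$$

Whatever the learning rates are, $\bar{\mathbf w}_{t+1}-\bar{\mathbf w}_t$ is a multiple of $\mathbf u_t$. Thus $b_{t+1}-b_t\le(\eta_t/\theta_t)(|a_t|+|a_{t+1}|)$. Since $b_1=0$,

$$\sum_{t=1}^T\eta_tb_t\le\sum_{t=1}^{T-1}\frac{\eta_tS_t}{\theta_t}\big(|a_t|+|a_{t+1}|\big).\tag{18}$$

The bound $S_t\le\sqrt{T-t+1}-1/2$ gives $\eta_tS_t\le(1-\eta_t)/2$. Also $\theta_{t-1}\ge\theta_t$ and $\eta_t\le1/2$. So the coefficient of $|a_t|$ in (18) is at most

$$\frac{1-\eta_t/2}{\theta_t}\le\frac{1-\eta_t^2}{\theta_t}=\theta_t .$$

Therefore $\sum_t\mathbf u_t^T\bar{\mathbf w}_t\le0$. By convexity,

$$\mathrm{Cost}_T\ge N\sum_t(D-\mathbf u_t^T\bar{\mathbf w}_t)^2\ge NTD^2 .$$

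The comparator $(0,W)^T$ has loss $N\sum_t(D-AW\eta_t)^2$. The estimates $\sum_t\eta_t\ge\sqrt{T+1}-1$ and $\sum_t\eta_t^2\le(1+\log T)/4$ now give (8), and Theorem 2 is proved.

V. CONCLUDING REMARKS

For normal combination matrices, the worst data divide their energy between the consensus direction and the slowest network mode. Below an explicit threshold they use only the consensus direction, and diffusion LMS has exactly the centralized worst-case cost. For vector parameters and any fixed network with $\beta<1$, the best regret over all learning rate rules is $2NAWD\sqrt T+O(\log T)$. Logarithmic regret therefore requires a change in the update itself.

Theorem 1 takes a supremum over horizons, and its lower bound needs two dimensions. Its upper bounds also hold for each fixed horizon and for $p=1$, but we have not determined the exact values in those cases.
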